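# LIMITS OF F­ACTORIZATION CRITERIA FOR P-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A row criterion of width $N$ is a list of $n$ convex subsets of $\mathbb R^N$ such that vectors chosen one from each set are always linearly independent. Positive row diagonal dominance is an example. If $AC=B$ and the rows of $C$ and $B$ satisfy a row criterion, then $A$ is a $P$-matrix. The least width of a criterion that certifies all $n\times n$ $P$-matrices in this way is shown to be $2^{n-o(n)}$. With square factors, finitely many row criteria suffice if and only if $n\le3$, and for $n\ge28$ no finite list of convex sufficient conditions on $(C,B)$ suffices. On the other hand, every $P$-matrix equals $BC^{-1}$, where each diagonal entry of $B$ and $C$ exceeds one third of the Euclidean norm of the rest of its row.

**Key words.** P-matrices, Diagonal dominance, Factorization of matrices, Lower bounds.

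**AMS subject classifications.** 15A23, 15A39, 15B48, 90C33.

**1. Introduction and Terminology.** A real square matrix is a *$P$-matrix* if its principal minors are positive, and a *$P_0$-matrix* if they are nonnegative. We call $A$ *positive definite* if $z^TAz>0$ for all $z\ne0$, without assuming symmetry. A matrix $A$ is *hidden positive row diagonally dominant (hprdd)* if $AC=B$ for square matrices $C$ and $B$ whose $i$th rows lie in
$$\Big\{k\in\mathbb R^n: k_i>\sum_{l\ne i}|k_l|\Big\},\qquad i=1,\dots,n. \tag{1.1}$$

Tsatsomeros [11] proved that hprdd matrices are $P$-matrices and raised the question of the converse. Morris [8] reduced the hprdd property to a linear program and found a $4\times4$ counterexample. Morris and Namiki [9] went on to study efficiently recognizable classes that bound the $P$-matrices from inside and outside. The hprdd class also arises from stochastic games (see [6]).

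The counterexample leaves open whether (1.1) was simply the wrong condition. A different condition, a list of conditions, or rectangular factors might yield every $P$-matrix. The co-NP-completeness theorem of Coxson [4] does not decide this, since it says nothing about a fixed order, or about conditions that are themselves hard to check.

A *row criterion* of order $n$ and *width* $N$ is a list $K=(K_1,\dots,K_n)$ of nonempty convex subsets of $\mathbb R^N$ such that any $k_1\in K_1,\dots,k_n\in K_n$ are linearly independent. It *certifies* $A$ if $AC=B$ for $n\times N$ matrices $C$ and $B$ whose $i$th rows lie in $K_i$. In that case $(I-D+DA)C$ has independent rows for every diagonal $D$ with $0\le D\le I$. Hence $\det(I-D+DA)>0$ for all such $D$, and $A$ is a $P$-matrix.

Our main result (Theorem 4.1) is that no row criterion does much better than exhaustive enumeration. Width $2^{n-1}$ suffices to certify all $P$-matrices, and width $2^{n-O(\sqrt{n\log n})}$ is necessary, already for positive definite matrices with polynomially bounded integer entries. Width $2^{n-o(n)}$ is still needed if $2^{o(n^2/\log n)}$ different criteria are allowed. These bounds use no complexity hypothesis. They concern certificates of the stated form, not the running time of arbitrary algorithms.

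Section 5 treats square factors. No finite list of row criteria certifies all $P$-matrices of any order $n\ge4$. For $n\ge28$ the same holds for arbitrary convex sufficient conditions on the pair $(C,B)$, which include positive definiteness and diagonal stability. Section 6 proves a weakened converse to the theorem of Tsatsomeros, in which the sum in (1.1) is replaced by one third of the Euclidean norm.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $|x|$ for the entrywise absolute value, and $\log$ for $\log_2$. We use the following facts from [3, Chapter 3]. Positive definite matrices are $P$-matrices, and so is $A+\varepsilon I$ when $A$ is a $P_0$-matrix and $\varepsilon>0$. If $A$ is a $P$-matrix, then $Az>0$ for some $z>0$, and no $z\ne0$ satisfies $z_i(Az)_i\le0$ for all $i$.

**2. Witnesses.** For $\sigma\in\{\pm1\}^n$, call $z$ a *$\sigma$-witness* for $A$ if $\sigma_iz_i>0$ and $\sigma_i(Az)_i>0$ for all $i$. Thus $A$ is hprdd exactly when there is a $C$ such that $C\sigma$ is a $\sigma$-witness for every $\sigma$. A $P$-matrix $A$ has a $\sigma$-witness for every $\sigma$, because $DAD$ is a $P$-matrix for $D=\operatorname{diag}(\sigma)$.

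Index $2^{n-1}$ coordinates by the $\sigma$ with $\sigma_1=1$, and let $K_i=\{k:\sigma_ik_\sigma>0\text{ for all }\sigma\}$. This is a familiar $L$-matrix sign pattern [2]. A nontrivial combination $\sum\lambda_ik_i$ is nonzero in any coordinate $\sigma$ that agrees weakly in sign with $\lambda$ or with $-\lambda$, so $K$ is a row criterion. Taking witnesses as the columns of $C$ shows that $K$ certifies every $P$-matrix.

Conversely, let $K$ be any row criterion, and fix factors for finitely many matrices that it certifies. Given $\sigma$, consider the vectors $\sigma_ik$, where $k$ is row $i$ of one of these factors. A convex combination of them has the form $\sum\lambda_i\sigma_ik_i$ with $k_i\in K_i$ and $\lambda\ne0$, so it is nonzero. Some vector $v_\sigma$ therefore has positive inner product with all of them. This gives the following lemma.

**LEMMA 2.1.** *Suppose that a row criterion of width $N$ certifies each matrix $A$ of a finite set, with factors $C_A$ and $AC_A$. There are vectors $v_\sigma\in\mathbb R^N$ such that $C_Av_\sigma$ is a $\sigma$-witness for $A$, for all $\sigma$ and all $A$ in the set.*

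**3. Matrices whose witnesses compute parities.** Fix a large $n$ and an integer $j\ge1$. Put
$$b=\lceil7\log n\rceil,\qquad \alpha_l=\pi/2^{l+1},\qquad \delta=\alpha_b,\qquad m=n-j(4b+2),$$
and assume that $m\ge2$. The number $\delta$ has order $n^{-7}$. All implied constants below are absolute.

Let $\Sigma$ be the set of $s\in\{\pm1\}^m$ with $s_m=1$, and let $\sigma(s)=(s,1,\dots,1)\in\{\pm1\}^n$. Choose a list $a=(a_1,\dots,a_j)$ of subsets of $\{1,\dots,m-1\}$, and put $\chi_k(s)=\prod_{i\in a_k}s_i$. We construct a matrix for which all $j$ parities $\chi_k(s)$ can be read from any $\sigma(s)$-witness by linear functionals.

We use the folding of the plane that underlies the polyhedral approximation of Ben-Tal and Nemirovski [1]. Let $R_l$ be clockwise rotation by $\alpha_l$. For $d\in\mathbb R^2$ define
$$\Phi_0(d)=|d|,\qquad \Phi_l(d)=|R_l\Phi_{l-1}(d)|.$$
Step $l$ replaces a polar angle $\theta\in[0,2\alpha_l]$ by $|\theta-\alpha_l|$. So $\Phi_l(d)$ has norm $\|d\|$ and angle in $[0,\alpha_l]$. If $d$ has angle $\theta\in[-\pi/2,\pi/2]$ and $l\ge1$, induction shows that the angle of $\Phi_l(d)$ is the distance from $\theta$ to the nearest odd multiple of $\alpha_l$.

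Define a $j\times m$ matrix $G$ and an orthogonal matrix $W$ by
$$(Gx)_k=\sum_{i\in a_k}\frac{x_m-x_i}2,\qquad \Gamma=\begin{bmatrix}0&-G^T\\G&0\end{bmatrix},\qquad W=\exp(\delta\Gamma).$$
For $s\in\Sigma$, the number $\ell_k=(Gs)_k$ is an integer in $[0,n]$, and $\chi_k(s)=(-1)^{\ell_k}$. Since $\Gamma$ is skew-symmetric with norm at most $n^2$,
$$\|W-I\|\le n^2\delta,\qquad \|W-I-\delta\Gamma\|\le n^4\delta^2. \tag{3.1}$$

Split a vector $p\in\mathbb R^n$ into a block $x\in\mathbb R^m$ and blocks $u^{k,l}\in\mathbb R^2$, for $1\le k\le j$ and $0\le l\le2b$. Introduce the notation
$$(w_{k+1},\rho_k)=u^{k,2b},\qquad (\tilde x,\tilde\rho)=W(x,\rho),\qquad w_1=\tilde x_m,\qquad d^k=(w_k,\tilde\rho_k).$$
Let $Qp$ be the vector that has

- $(w_{j+1},\tilde x_1,\dots,\tilde x_{m-1})$ in the position of $x$,
- $d^k$ in the position of $u^{k,0}$, and
- $R_lu^{k,l-1}$ in the position of $u^{k,l}$, for $l\ge1$.

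The map $Q$ is linear and preserves norms. Set
$$F=(1-\delta^4)Q,\qquad A_0=(I+F)(I-F)^{-1}.$$
Then $\|A_0\|\le2\delta^{-4}$. Writing $z=(I-F)p$ gives
$$z^TA_0z=\|p\|^2-\|Fp\|^2\ge\delta^4\|z\|^2/4. \tag{3.2}$$

Suppose now that $z$ and $y$ both have sign vector $\sigma(s)$, and that
$$\|y-A_0z\|\le\delta^4\|(z,y)\|/2. \tag{3.3}$$
We claim that the blocks of $p=(z+y)/2$ satisfy
$$x_m>0,\qquad \Big|\frac2\delta u^{k,b}_2-x_m-\chi_k(s)x_m\Big|\le\frac{x_m}{2j}\quad(1\le k\le j). \tag{3.4}$$

To prove this, scale so that $\|p\|=1$, and let $q=(y-z)/2$ and $t=x_m>0$. The common signs give $|q|\le|p|$ and $\|(z,y)\|\le2$. Since $q-Fp=(I-F)(y-A_0z)/2$, we have $\|q-Qp\|\le2\delta^4$. It follows that $\big\||p|-|q|\big\|^2\le1-\|q\|^2\le4\delta^4$, and so
$$\big\||p|-|Qp|\big\|\le3\delta^2. \tag{3.5}$$
The blocks $u^{k,l}$ are positive, and each folding step is nonexpansive. Thus (3.5) yields
$$u^{k,l}=\Phi_l(d^k)+O(n\delta^2). \tag{3.6}$$
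We have $\|d^k\|\le1$ and $\alpha_{2b}\le\delta^2$. The case $l=2b$ therefore gives $\rho_k=O(n\delta^2)$ and $w_{k+1}=\|d^k\|+O(n\delta^2)$. By (3.1),
$$\tilde\rho_k=\delta(Gx)_k+O(n^4\delta^2)=O(n^2\delta). \tag{3.7}$$
Together with (3.1) and (3.5), this shows that
$$|x_{i+1}|=|x_i|+O(n^2\delta),\qquad w_1=t+O(n^2\delta),\qquad w_{k+1}=|w_k|+O(n^2\delta).$$
Consequently $x_i=ts_i+O(n^3\delta)$ and $w_k=t+O(n^3\delta)$. By (3.6), every entry of $p$ has absolute value at most $t+O(n^3\delta)$. As $\|p\|=1$, we get $t\ge1/n$ for large $n$.

Substitution in (3.7) now gives
$$d^k=\big(t+O(n^3\delta),\ t\delta\ell_k+O(n^4\delta^2)\big).$$
This vector has norm $t(1+O(n^4\delta))$ and angle $\delta\ell_k+O(n^5\delta^2)$. The distance from $\delta\ell_k$ to the nearest odd multiple of $\delta$ is $\delta(1+\chi_k(s))/2$. By (3.6) with $l=b$,
$$\frac2\delta u^{k,b}_2=t\big(1+\chi_k(s)+O(n^5\delta)\big).$$
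Since $n^5\delta=O(n^{-2})$ and $j\le n$, this proves (3.4).

We apply the claim to two matrices. For the first, let $L=\lceil8n\delta^{-4}\rceil$, and round the entries of $A_0$ to multiples of $1/L$. The result $A_1$ satisfies $\|A_1-A_0\|\le\delta^4/8$, so it is positive definite by (3.2). The integer matrix $LA_1$ has entries $O(n^{57})$. Each of its $\sigma(s)$-witnesses $z$ satisfies (3.3) with $y=A_1z$.

For the second, let $H=[A_0,\,-I]$ and $\hat A=I+\kappa H^TH$, where $\kappa>0$. As $A_0$ is a $P$-matrix, the kernel of $H$ contains a vector $e$ with sign vector $(\sigma(s),\sigma(s))$ and all $|e_i|\ge1$. If $\zeta=(z,y)$ is a witness for $\hat A$ with this sign vector, then
$$\|\hat A\zeta\|\le e^T\hat A\zeta=e^T\zeta\le\|e\|\,\|\zeta\|,\qquad \kappa\|H\zeta\|^2\le\zeta^T\hat A\zeta\le\|e\|\,\|\zeta\|^2 .$$
So (3.3) holds for all $s$ once $\kappa$ is large. For both matrices, $p$ is a linear function of the witness. We have proved the following.

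**LEMMA 3.1.** *Let $n$ exceed an absolute constant, and let $j\ge1$ and $m\ge2$ be as above. For each list $a$ there is a positive definite integer matrix $A_a$ of order $n$, with entries of absolute value at most $n^{60}$, and there are linear functionals $h,g_1,\dots,g_j$, such that*
$$h(z)>0,\qquad |g_k(z)-\chi_k(s)h(z)|\le h(z)/(2j)$$
*for all $k$, all $s\in\Sigma$, and all $\sigma(s)$-witnesses $z$ for $A_a$. Without the conditions on the entries, the same holds for a symmetric positive definite matrix of order $2n$ and its $(\sigma(s),\sigma(s))$-witnesses.*

**4. The Lower Bound.** We use a theorem of Forster [5, Theorem 4.1]. If $M\ge N$ and every $N$ of the vectors $v_1,\dots,v_M\in\mathbb R^N$ are independent, then there is a nonsingular $T$ such that the unit vectors $\bar v_i=Tv_i/\|Tv_i\|$ satisfy $\sum\bar v_i\bar v_i^T=(M/N)I$. Forster applied this to the signs of single parities and obtained a bound of $\sqrt M$ on the dimension. Lemma 3.1 supplies many parities with one common multiplier $h$, and this lets us bring the exponent of $M$ close to $1$.

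Let $M=|\Sigma|=2^{m-1}$, and choose $a_1,\dots,a_j$ independently and uniformly at random. We show that every row criterion $K$ of width $N$ satisfies
$$\Pr[K\text{ certifies }A_a]\le4N(N/M)^j. \tag{4.1}$$

We may assume that $N<M$. Apply Lemma 2.1 to the set of all $A_a$ that $K$ certifies, and write $v_s$ for $v_{\sigma(s)}$. Only finitely many strict inequalities are involved, so we may perturb the $v_s$ into general position. We may also rescale them positively, and apply a nonsingular linear map to them while compensating in the factors. By Forster's theorem we can arrange that
$$\sum_{s}v_sv_s^T=I,\qquad \|v_s\|^2=N/M.$$
The Gram matrix $\Pi$ of the $v_s$ is then the orthogonal projection onto
$$\mathcal L=\{(c^Tv_s)_{s\in\Sigma}:c\in\mathbb R^N\}.$$
Its diagonal entries equal $N/M$, and it does not depend on $a$.

Let $D_k=\operatorname{diag}(\chi_k(s))_{s\in\Sigma}$ and $\Pi_k=D_k\Pi D_k$. The $\Pi_k$ are independent random orthogonal projections. For $s\ne s'$ the mean of $\chi_k(s)\chi_k(s')$ is zero, so $\mathbb E\,\Pi_k=(N/M)I$. In the Frobenius norm, $\mathbb E\|\Pi_kX\|_F^2=(N/M)\|X\|_F^2$ for every fixed $X$. Hence
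$$\mathbb E\,\|\Pi_j\cdots\Pi_1\Pi\|_F^2=N(N/M)^j. \tag{4.2}$$

Suppose that $K$ certifies $A_a$, so that the vectors $Cv_s$ are witnesses for some $C$. The vectors $\mathbf h=(h(Cv_s))_s$ and $\mathbf g_k=(g_k(Cv_s))_s$ lie in $\mathcal L$. By Lemma 3.1, $\mathbf h\ne0$ and
$$\|\Pi_k\mathbf h-\mathbf h\|=\operatorname{dist}(D_k\mathbf h,\mathcal L)\le\|D_k\mathbf h-\mathbf g_k\|\le\|\mathbf h\|/(2j).$$
The identity
$$\Pi_j\cdots\Pi_1\mathbf h-\mathbf h=\sum_k\Pi_j\cdots\Pi_{k+1}(\Pi_k\mathbf h-\mathbf h)$$
then gives $\|\Pi_j\cdots\Pi_1\Pi\mathbf h\|\ge\|\mathbf h\|/2$. The random variable in (4.2) is therefore at least $1/4$, and Markov's inequality proves (4.1).

Now suppose that $r$ criteria of width at most $N$ together certify every $A_a$. Then $4rN(N/M)^j\ge1$. For large $n$ we have $4b+2\le29\log n$, so
$$\log N\ge\log M-\frac{\log M+2+\log r}{j+1}\ge n-1-29j\log n-\frac{n+\log r}{j+1}.$$
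Put $\Delta=\sqrt{(n+\log r)\log n}$ and $j=\lfloor\Delta/\log n\rfloor\ge1$. If $n>31\Delta$, then $m\ge2$, and the inequality gives $\log N\ge n-31\Delta$. If $n\le31\Delta$, that bound is trivial. The same argument applies to the symmetric matrices of Lemma 3.1, with a diagonal entry $1$ appended to reach an odd order. With the criterion of Section 2, we have the main theorem.

**THEOREM 4.1.** *One row criterion of width $2^{n-1}$ certifies every $n\times n$ $P$-matrix. Conversely, let $n$ be sufficiently large. Suppose that $r$ row criteria of width at most $N$ together certify every $n\times n$ positive definite integer matrix with entries of absolute value at most $n^{60}$. Then*
$$N\ge2^{\,n-31\sqrt{(n+\log r)\log n}}.$$
*If instead they certify every symmetric positive definite matrix of order $n$, the same bound holds with $\lfloor n/2\rfloor$ in place of $n$.*

The linear program of [8] looks for witnesses that are linear in $\sigma$. Allowing polynomials of degree $d$ gives a natural hierarchy of linear programs, which is exact at $d=n$. Take $j=1$ and $a_1=\{1,\dots,m-1\}$ in Lemma 3.1. If $z(\sigma)$ is a polynomial witness map, then $\sum_s\chi_1(s)g_1(z(\sigma(s)))>0$. As in [7], this forces degree at least $m-1$, because $\chi_1$ is orthogonal to all polynomials of lower degree.

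**COROLLARY 4.2.** *For large $n$ there is a positive definite matrix of order $n$ for which every polynomial map taking each $\sigma$ to a $\sigma$-witness has degree at least $n-30\log n$.*

**5. Square Factors.** We first check that $P$-matrices of order at most three are hprdd. This is not claimed as new (compare [9]). For $n\le2$, the sign vectors with $\sigma_1=1$ form a basis, and we let $C$ map them to witnesses.

For $n=3$, take witnesses $z_0,\dots,z_3$ in general position for
$$\sigma^0=(1,1,1),\quad\sigma^1=(1,-1,-1),\quad\sigma^2=(-1,1,-1),\quad\sigma^3=(-1,-1,1).$$
After positive scaling they satisfy a relation $\sum\pm z_k=0$. The signs cannot split two and two, since the four terms would then agree in sign in some coordinate. If all signs agree, define $C$ by $C\sigma^k=z_k$. Otherwise, replacing $A$ by $DAD$ with some $D=\operatorname{diag}(\sigma^k)$, we may assume that $z_0=z_1+z_2+z_3$. Then $C=[z_1,z_2,z_3]$ and $AC$ have negative off-diagonal entries and positive row sums, so they satisfy (1.1).

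For order four, let $0<\tau<2$ and consider
$$S=\begin{bmatrix}0&1&\tau&1\\-1&0&1&1\\-\tau&-1&0&1\\-1&-1&-1&0\end{bmatrix},\qquad 
S^{-1}=\frac1{2-\tau}\begin{bmatrix}0&-1&1&-1\\1&0&-1&\tau\\-1&1&0&-1\\1&-\tau&1&0\end{bmatrix}.$$
Call the eight columns of $I$ and $S^{-1}$ *special*. If $z$ is special, then for each $i$ exactly one of the functionals $x\mapsto x_i$ and $x\mapsto(Sx)_i$ vanishes at $z$. Denote it by $f_i$, and put $y=z+Sz$. The common kernel of $f_1,\dots,f_4$ is $\mathbb Rz$, and no $y_i$ is zero. As in Tucker's treatment of skew-symmetric systems [12], we have
$$\sum_iy_if_i(x)=z^TSx+x^TSz=0\qquad\text{for all }x. \tag{5.1}$$

Primes will denote the corresponding objects for a second parameter $\tau'\ne\tau$. The signs of $y$, and the choice between the two functionals, do not depend on the parameter. We claim that, for a $4\times4$ matrix $X$,
$$Xz\in\mathbb Rz'\text{ for all special }z\quad\Longrightarrow\quad X=0. \tag{5.2}$$
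The hypothesis says that $X$ is diagonal and that $XS^{-1}=S'^{-1}D$ for a diagonal $D$. The off-diagonal entries of both inverses are nonzero, so $X$ and $D$ are both zero or both nonsingular. In the second case, $t_{31}t_{42}/(t_{41}t_{32})$ would take the same value for $(t_{il})=S^{-1}$ and for $(t_{il})=S'^{-1}$. These values are $\tau$ and $\tau'$, which proves (5.2).

Suppose that, for arbitrarily small $\varepsilon>0$, some row criterion of width four certifies both $S+\varepsilon I$ and $S'+\varepsilon I$, with factors $C$ and $C'$. By Lemma 2.1, for each $\sigma$ the matrix $C'C^{-1}$ maps some $\sigma$-witness for the first matrix to a $\sigma$-witness for the second. Normalize $C'C^{-1}$ and the first witnesses, and let $\varepsilon\to0$ along a subsequence on which they converge. Let $X\ne0$ be the limit matrix.

Let $z$ be special, and let $x\ne0$ be the limit vector for $\sigma=\operatorname{sign}y$. All terms of the sum in (5.1) are nonnegative, so they vanish and $x\in\mathbb Rz$. Likewise $Xx\in\mathbb Rz'$. This contradicts (5.2). Given $r$, we can therefore choose $r+1$ parameters and a small $\varepsilon$ so that no criterion of width four certifies two of the resulting matrices.

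For order and width $n>4$, fix $k_i\in K_i$ for $i>4$, and project $K_1,\dots,K_4$ along the span of these vectors. The result is a criterion of order and width four that certifies $A$ whenever $K$ certifies $A\oplus I$. This proves the next theorem.

**THEOREM 5.1.** *Finitely many row criteria of width $n$ can certify all $n\times n$ $P$-matrices if and only if $n\le3$. For $n\ge4$ they cannot certify all positive definite matrices.*

We now drop the requirement that rows be tested separately. Let $U$ be a convex set of pairs of $n\times n$ matrices. Say that $U$ *accepts* $A$ if $(C,AC)\in U$ for some $C$, and call $U$ *sound* if it accepts only $P$-matrices. The test of [8] has this form. So does diagonal stability, where $C$ is a positive diagonal matrix and $AC$ is positive definite. We must therefore use matrices that are not positive definite.

For $i=1,\dots,4$, take a complete binary tree with seven nodes. Give its leaves $\nu$ the weights $\lambda_\nu=1,\lambda,1,\lambda$ from left to right, where $\lambda>0$. Let $v=(x,\xi)\in\mathbb R^{28}$, where $x\in\mathbb R^4$ and $\xi$ has one entry for each node that is not a root. Put $\xi_\nu=0$ at the roots. Assign to each of the 28 nodes a pair of linear forms in $v$:
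$$\begin{aligned}&\big(\xi_\nu-\lambda_\nu x_i,\ \ \xi_\nu-\lambda_\nu(Sx)_i\big)&&\text{if $\nu$ is a leaf of tree $i$},\\&\big(\xi_\nu-\xi_{\nu0},\ \ \xi_\nu-\xi_{\nu1}\big)&&\text{if $\nu$ has children $\nu0$ and $\nu1$.}\end{aligned}$$
Let the first forms be the rows of $C$ and the second forms the rows of $B$.

Let $D$ be diagonal with entries in $[0,1)$. A null vector of $(I-D)C+DB$ satisfies equations $\alpha_ix_i+\beta_i(Sx)_i=0$ with $\alpha_i>0$ and $\beta_i\ge0$. Since $x^TSx=0$, it has $x=0$, and then $\xi=0$. Hence $C$ is nonsingular, and by continuity $A=BC^{-1}$ is a $P_0$-matrix.

Let $A'$ come from $\tau'\ne\tau$ and $\lambda'=\Lambda\lambda$, where
$$\Lambda>\max_i(y_i/y_i')\big/\min_i(y_i/y_i')\quad\text{for all special }z. \tag{5.3}$$
For a $4\times28$ matrix $X$, define $C_Xv=Cv+C'(Xv,0)$ and $B_Xv=Bv+B'(Xv,0)$. We claim that $B_XC_X^{-1}$ is not a $P_0$-matrix for any sufficiently small $X\ne0$. Otherwise a limit of normalized counterexamples gives a direction $X\ne0$ with the following property: whenever $0\le D\le I$ and $(I-D)C+DB$ is singular, the function $\det((I-D)C_{tX}+DB_{tX})/\det C$ has nonnegative derivative at $t=0$.

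Fix a special $z$, and select one form at each node to obtain a matrix $T=(I-D)C+DB$. The selection determines a path from the root of tree $i$ to a leaf $\nu_i$. Require that the form containing $f_i$ be selected at $\nu_i$. The forms on this path sum to $-\lambda_{\nu_i}f_i(x)$. Thus the kernel of $T$ is spanned by a single vector $v=(z,\xi)$. By (5.1), the left kernel is spanned by the vector $\eta$ that equals $-y_i/\lambda_{\nu_i}$ on path $i$ and is zero off the paths.

The derivative of $\det T/\det C$ in a direction $E$ is therefore $c\,\eta^TEv$, with $c\ne0$. Moving the forms at the four leaves $\nu_i$ toward their partners keeps the determinant ratio nonnegative and gives $\eta^TEv=\sum y_i^2$. So $c>0$, and the direction $X$ satisfies
$$\sum_i\mu_iy_if_i'(Xv)\ge0,\qquad \mu_i=\lambda'_{\nu_i}/\lambda_{\nu_i}\in\{1,\Lambda\}. \tag{5.4}$$

Suppose that the same $v$ occurs with every $\mu\in\{1,\Lambda\}^4$. The numbers $y_i'f_i'(Xv)$ sum to zero by (5.1). Take $\mu_i=\Lambda$ where they are negative and $\mu_i=1$ elsewhere. Then (5.3) and (5.4) force them all to vanish, so $Xv\in\mathbb Rz'$.

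This applies to $v=(z,0)$, obtained by selecting the form containing $f_i$ at every leaf of tree $i$. By (5.2), $X$ vanishes on all vectors $(x,0)$. Next, fix one of the three-node subtrees below a root, and send that root's path through its other child. Select arbitrarily in the fixed subtree, and select as before at all other leaves. Every $\mu$ is still available, with the same $v=(z,\xi)$. Here $\xi$ is supported on the fixed subtree. Its two leaf entries can be made $0$ or $\lambda_\nu y_i$ independently, and their parent can copy either one. These vectors $\xi$ span the three coordinates of the subtree. So $X$ maps that coordinate space into $\mathbb Rz'$ for every special $z$, and hence to zero. Thus $X=0$, which proves the claim.

The claim implies $A\ne A'$, since otherwise $B_XC_X^{-1}=A$ for all small $X$. It also implies that $A$ is isolated among the $P_0$-matrices of the form $A+(A'-A)Y$. Indeed, the graph of such a matrix lies in the sum of the graphs of $A$ and $A'$. The two systems of forms have the same $\xi$-parts, so this sum is spanned by the graph of $A$ and the vectors $(C'(x,0),B'(x,0))$. Every such matrix near $A$ therefore equals $B_XC_X^{-1}$ with $X$ small.

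Let $n\ge28$, and suppose that a sound $U$ accepts both $(A+\varepsilon I)\oplus I$ and $(A'+\varepsilon I)\oplus I$, with first factors $Z_0$ and $Z_1$. These factors are nonsingular. For if $w\ne0$ were a left null vector of one, subtracting a large multiple of $ww^T$ would give an accepted matrix with a negative diagonal entry.

The segment between the two pairs lies in $U$, and $Z_t=(1-t)Z_0+tZ_1$ is nonsingular for all but finitely many $t$. For those $t$, the matrix accepted by the pair on the segment has leading block
$$A+\varepsilon I+(A'-A)Y(t),$$
where $Y(t)$ is the leading $28\times28$ block of $tZ_1Z_t^{-1}$. This block is a $P$-matrix. The rational function $(A'-A)Y(t)$ equals $0$ at $t=0$ and $A'-A$ at $t=1$. Its norm therefore takes every value between $0$ and $\|A'-A\|$ before it meets a pole. If this happened for arbitrarily small $\varepsilon$, we would obtain in the limit $P_0$-matrices $A+(A'-A)Y$ at every small distance from $A$. That contradicts isolation.

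Finally, take $r+1$ distinct values of $\tau$, with values of $\lambda$ growing fast enough that (5.3) holds for each pair in increasing order. For small $\varepsilon$, no sound $U$ accepts two of the resulting $P$-matrices. We conclude the following.

**THEOREM 5.2.** *Let $n\ge28$. For every finite list of sound convex sets of pairs of $n\times n$ matrices, there is a $P$-matrix that none of them accepts.*

**6. A factorization that always exists.** We begin with a statement about vectors. If $u_1,u_1',\dots,u_n,u_n'\in\mathbb R^n$ have norms at most $1/3$, then some $z$ satisfies
$$|z_i|>\max(|u_i\cdot z|,\,|u_i'\cdot z|)\qquad(1\le i\le n). \tag{6.1}$$
We find $z$ by correcting violated constraints at random, in the spirit of Moser and Tardos [10]. Start at $z=0$. As long as (6.1) fails for some $i$, take the least such $i$ and add an independent uniform sign to $z_i$. Once (6.1) holds, leave $z$ unchanged.

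Let $T_i$ be the expected number of moves of coordinate $i$ in the first $t$ steps, and let $T=\max_iT_i$. For each $u$, the process $u\cdot z$ is a martingale whose second moment at time $t$ is $\sum_lu_l^2T_l$. Considering the last move of coordinate $i$ shows that
$$|z_i(t)|\le1+\max_{t'\le t}\max\big(|u_i\cdot z(t')|,\,|u_i'\cdot z(t')|\big).$$
Doob's $L^2$ maximal inequality bounds the second moment of the maximum by $4T/9+4T/9$. Hence $\sqrt T\le1+\sqrt{8T/9}$, so $T$ is bounded independently of $t$. The expected total number of moves is finite, and the process stops almost surely at a solution of (6.1).

Now let $A$ be a $P$-matrix. Let $U$ be the open convex cone of pairs $(C,B)$ of square matrices in which the $i$th rows $k$ satisfy
$$k_i>\frac13\Big(\sum_{l\ne i}k_l^2\Big)^{1/2}. \tag{6.2}$$
Suppose that $U$ misses the subspace $\{(C,AC)\}$. We separate as in [8]. There are matrices $R$ and $S$, not both zero, such that $R+A^TS=0$ and each diagonal entry of $R$ and $S$ is at least three times the Euclidean norm of the rest of its row.

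With $e_i$ the standard basis vectors, the $i$th rows have the form $r_{ii}(e_i+u_i)$ and $s_{ii}(e_i+u_i')$, where $\|u_i\|,\|u_i'\|\le1/3$. Take $z$ satisfying (6.1), and put $x=Sz$. Some $s_{ii}$ is positive, so $x\ne0$. But $x_i(A^Tx)_i=-(Sz)_i(Rz)_i\le0$ for all $i$, which is impossible for the $P$-matrix $A^T$. Thus $(C,AC)\in U$ for some $C$. Since $U$ is open, we may take $C$ nonsingular.

For a lower bound, let $n$ be a power of two, and let $H$ be the symmetric Sylvester–Hadamard matrix divided by $\sqrt n$. Then $A=(5I+4H)/3$ is symmetric with eigenvalues in $\{3,1/3\}$, and $A(I-2H)=-(I+2H)$. Suppose that $AC=B$, that both factors have positive diagonals, and that in each row the off-diagonal absolute values sum to at most $\gamma$ times the diagonal entry. In the entrywise inner product,
$$0=\langle I+2H,C\rangle+\langle I-2H,B\rangle\ge\Big(1-\frac{2(1+\gamma)}{\sqrt n}\Big)(\operatorname{tr}C+\operatorname{tr}B).$$
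Hence $\gamma\ge\sqrt n/2-1$. With the Cauchy–Schwarz inequality, this gives our last theorem.

**THEOREM 6.1.** *Every $P$-matrix equals $BC^{-1}$ for square matrices $B$ and $C$ whose rows satisfy (6.2). In particular, the off-diagonal absolute values in each row sum to less than $3\sqrt n$ times the diagonal entry. When $n$ is a power of two, $3\sqrt n$ cannot be replaced by a number below $\sqrt n/2-1$, even for symmetric positive definite matrices.*

By Hölder's inequality, the Euclidean norm in (6.2) cannot be replaced by an $\ell_p$ norm with $1\le p<2$, whatever fixed positive constant replaces $1/3$. Condition (6.2) is asserted only to be necessary for the $P$-property.

Two gaps remain. For symmetric positive definite matrices, Theorem 4.1 places the least width only between $2^{n/2-o(n)}$ and $2^{n-1}$. We also do not know whether Theorem 5.2 holds for $4\le n\le27$.
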